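# A short convergence proof for simulated annealing in robust Bayesian decision theory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian robustness; Range of Bayes actions; Simulated annealing; Doeblin condition; Discretization

**Abstract.** Abraham computes the range of Bayes actions over a class of utility functions by discretizing the class and running a simulated annealing chain on it. We give a short, self-contained proof of the convergence theorem behind this method. For a bounded objective and a reversible proposal satisfying a Doeblin condition, the chain concentrates where the objective is near its essential infimum. The proof rests on a sign argument and never estimates the distance from the chain to a Gibbs distribution. It covers all nondecreasing schedules that tend to infinity and satisfy a divergence condition, including the original logarithmic ones. The discretization error bounds are also reproved, in a sharper form.

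## 1. Introduction

A Bayesian decision maker chooses an action that maximizes expected utility [2]. Preferences can seldom be elicited precisely enough to single out one utility function, so one works with a class of them and asks how far the optimal action can move. This is a question of global robustness, for which [3] is a general reference.

**Example 1.** A dam of height $d$ is to be built, and the next peak water level $Y$ is uncertain. The utility depends on the margin $d-Y$. Its shape is known, and so are bounds on a few of its values. We want the lowest and the highest dam that this information can justify.

Abraham [1] treats such problems by replacing the utilities with piecewise linear functions and minimizing the least Bayes action by simulated annealing. The main result supporting the method is the convergence of the annealing chain. It is obtained in [1, Section 5.1] by quoting a general theorem without proof [1, Proposition 8] and checking its hypotheses [1, Propositions 9 and 10]. We prove both the general theorem and the verification.

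The convergence of annealing has a long history. For finite spaces, see Geman and Geman [4], Mitra et al. [5] and Hajek [6], who found the optimal cooling constant. For general spaces, see Haario and Saksman [7] and the textbook [8]. The usual proof in the general setting follows the Gibbs distributions $\pi_n$ and has four parts:

1. Dobrushin's contraction estimate [9];
2. a bound on $\|\pi_{n+1}-\pi_n\|$;
3. the analysis of a recursion $e_{n+1}\le(1-a_n)e_n+b_n$ for the distance from the law of the chain to $\pi_n$;
4. the concentration of $\pi_n$.

This scheme is carried out, for instance, in [10, Section 3 and Appendix A].

We replace the second and third parts by one pointwise inequality. It shows that, for a chain started from a Gibbs distribution, further cooling never raises the probability of exceeding a given level above its initial value (Lemma 8). No control of the increments of the schedule is then needed, so the shorter proof also gives a more general theorem.

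The inequality is the sign argument of the Neyman–Pearson lemma [11]. Its nearest relative in annealing is the eventual monotonicity of the Gibbs probabilities on a finite space, which is used in [4,5] to sum their increments. We do not know an earlier statement of Lemma 8. The other ingredients of the convergence proof are classical, and we prove them where they are used.

Section 2 fixes the class of utilities. Section 3 treats the discretization results of [1]. Section 4 states the main theorem and applies it. Proofs, apart from that of Proposition 4, are in Section 5, and Section 6 closes with some comments. Two side assertions of [1], neither needed for the method, are false as stated; counterexamples follow Propositions 2 and 6.

## 2. The class of utility functions

We use the normalization of [1].

**(H1)** Decisions lie in $[0,1]$. The consequence of $d$ is $d-Y$, where the law $\mu$ of $Y$ is carried by $[0,1]$ and does not depend on $d$. The class $\mathcal U$ consists of continuous functions on $[-1,1]$.

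The expected utility $u^\mu(d)=\mathbb E\,u(d-Y)$ is continuous. Let $M(u)$ be its set of maximizers on $[0,1]$, and put
$$
d_u^-=\min M(u),\qquad d_{\mathcal U}^-=\inf_{u\in\mathcal U}d_u^- .
$$
We discuss only $d_{\mathcal U}^-$, since the upper end of the range is handled symmetrically.

For an integer $j\ge1$, the *cells* are the intervals $I_l=((l-1)/j,\,l/j]$, $l\in\mathbb Z$. Let $u_j$ be the piecewise linear interpolant of $u$ at the nodes $l/j$, and let $\mathcal U_j$ be the set of members of $\mathcal U$ that are affine on each cell. The following assumption is implicit in [1].

**(H2)** For the values of $j$ considered, $u\in\mathcal U$ implies $u_j\in\mathcal U_j$.

**Example 1 (Cont.).** As in [1], $u$ is nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$, with $u(-1)=0$ and $u(0)=1$. Its values at $-0.5$, $-0.25$, $0.5$ and $1$ lie in $[0.1,0.3]$, $[0.6,0.9]$, $[0.6,0.8]$ and $[0.4,0.6]$, respectively. We take $j$ to be a multiple of 4, so that H2 holds.

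## 3. The discretization method

The first step replaces $u$ by $u_j$. The standard continuity property of a unique maximizer justifies it.

**Proposition 2.** *Assume H1 and $M(u)=\{d_u\}$. If continuous functions $v_k$ converge uniformly to $u$ and $t_k\in M(v_k)$, then $t_k\to d_u$. In particular, this holds for the interpolants of $u$.*

Proposition 2 of [1] adds that the approximations in $\mathcal U_j$ eventually have a unique maximizer. This can fail. Let $\mathcal U$ be the class of even continuous functions, and let $\mu$ put mass $1/2$ at each of $1/2\pm a$, with $a\in(0,1/2)$ irrational. For $u(r)=-r^2$ we have $M(u)=\{1/2\}$. For any $v\in\mathcal U_j$, however,
$$
v^\mu(1/2+s)=\tfrac12\,[v(a+s)+v(a-s)]
$$
is even in $s$ and constant near $s=0$, so its maximizer is never unique.

The second step discretizes $\mu$. For the rest of this section we assume:

**(H3)** $\mu$ has a density $\phi$ on $[0,1]$.

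Put $F_l(t)=\int_{-\infty}^t 1_{I_l}(s)\,ds$. A member of $\mathcal U_j$ can be written $u=\sum_{l=-j}^j\gamma_lF_l$, and this formula extends it to $\mathbb R$. Set
$$
\mu_k=j\mu(I_k),\qquad \psi_k=j\int_{I_k}y\,\mu(dy),\qquad
\Phi_j=\sum_k\mu_kF_k,\qquad \Psi_j=\sum_k\psi_kF_k .
$$
Both $\mu_k$ and $\psi_k$ vanish unless $1\le k\le j$. Write $\Delta_lG(d)=G(d-\frac{l-1}j)-G(d-\frac lj)$. The approximations used in [1] for the derivative $Du^\mu$ and for $u^\mu$ are
$$
\widehat{Du}(d)=\sum_l\gamma_l\,\Delta_l\Phi_j(d),\tag{3.1}
$$
$$
\hat u(d)=\sum_l\gamma_l\Big[\big(d-\tfrac{l-1}j\big)\Delta_l\Phi_j(d)-\Delta_l\Psi_j(d)+\tfrac1j\Phi_j\big(d-\tfrac lj\big)\Big].\tag{3.2}
$$
Let $\Gamma=\max_l|\gamma_l|$, and let $\omega(\phi,\eta)=\sup\{|\phi(s)-\phi(t)|: s,t\in[0,1],\ |s-t|<\eta\}$.

**Proposition 3.** *Under H1 and H3, for $u\in\mathcal U_j$ and every $d$,*
$$
|Du^\mu(d)-\widehat{Du}(d)|\le\Gamma\,\omega(\phi,1/j),\qquad |u^\mu(d)-\hat u(d)|\le\Gamma/j .
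$$

These bounds imply Propositions 3 and 6 of [1]. The bounds there are $(2+1/j)\,\Gamma\,\omega(\phi,2/j)$ and $(2+1/j)\,\Gamma B_j$, with a constant $B_j\ge\max_k\mu(I_k)\ge1/j$. The formulas of [1, Propositions 4 and 7], which make the evaluation fast, amount to a shift of indices.

**Proposition 4.** *Let $A_{il}=\mu_{i-l+1}-\mu_{i-l}$, $A'_{il}=\psi_{i-l+1}-\psi_{i-l}$ and $A''_{il}=\mu_{i-l}/j$. Under H1 and H3, for $u\in\mathcal U_j$ and $d\in[0,1]$,*
$$
\widehat{Du}(d)=\sum_{i,l=-j}^j\gamma_lA_{il}F_i(d),\qquad
\hat u(d)=\sum_{i,l=-j}^j\gamma_l\Big[\big(d-\tfrac{l-1}j\big)A_{il}-A'_{il}+A''_{il}\Big]F_i(d).
$$

**Proof.** Since $F_k(d-l/j)=F_{k+l}(d)$, we have $\Phi_j(d-l/j)=\sum_i\mu_{i-l}F_i(d)$, and likewise for $\Psi_j$. Substitute in (3.1) and (3.2). The coefficients vanish for $i<-j$, and $F_i(d)=0$ for $i>j$. $\square$

## 4. Monte Carlo optimization

Let $(E,\mathcal E)$ be a measurable space and $V:E\to\mathbb R$ a bounded measurable function. Write $\operatorname{osc}f=\sup f-\inf f$ and $R=\operatorname{osc}V$. Given a Markov kernel $K$ and numbers $\beta_n\ge0$, the annealing chain moves from $X_n=x$ as follows.

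1. Draw $y$ from $K(x,\cdot)$.
2. Set $X_{n+1}=y$ with probability $e^{-\beta_n(V(y)-V(x))^+}$, and $X_{n+1}=x$ otherwise.

The conditions on $K$ are those used in [1].

**(C1)** For some probability $\lambda$, the measure $\lambda(dx)K(x,dy)$ is symmetric.

**(C2)** For some integer $p\ge1$, some $\varepsilon>0$ and some probability $\rho$, we have $K^p(x,\cdot)\ge\varepsilon\rho$ for all $x\in E$.

Let $v_*$ be the essential infimum of $V$ with respect to $\lambda$.

**Theorem 5.** *Assume C1 and C2. Suppose that $\beta_n$ is nondecreasing, tends to infinity and satisfies*
$$
\sum_n e^{-pR\beta_n}=\infty .\tag{4.1}
$$
*Then, for every initial distribution and every $c>v_*$,*
$$
\Pr(V(X_n)>c)\longrightarrow0 .
$$

For $\beta_n=C^{-1}\log(n+e)$ with $C>0$, condition (4.1) means $C\ge pR$. The theorem therefore contains [1, Proposition 8], which requires $C>pR$.

In the decision problem, $x\in\mathbb R^p$ lists the nodal values that the constraints do not fix, and $u_x$ is the corresponding piecewise linear function. We take $E=\{x:u_x\in\mathcal U_j\}$ and $V(x)=d^-_{u_x}$. This function is measurable, since $V(x)\le t$ is the closed condition $\max_{[0,t]}u_x^\mu=\max_{[0,1]}u_x^\mu$. Theorem 5 applies equally to any bounded measurable approximation of $V$, such as one computed from Proposition 4.

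The proposal is $K=p^{-1}\sum_lK_l$. Here $K_l$ redraws the $l$th coordinate uniformly among the values that keep the point in $E$. If these values form a Lebesgue null set, the point does not move.

**Proposition 6.** *Let $E\subset\mathbb R^p$ be a Borel set of volume $|E|>0$, contained in a cube of side $L$, and let $\lambda$ be the uniform distribution on $E$.*

*(a) Condition C1 holds.*

*(b) Suppose that any $x\in E$ can be turned into any $y\in E$, without leaving $E$, by replacing each $x_l$ by $y_l$ in a suitable order. Then C2 holds with $\rho=\lambda$ and $\varepsilon=|E|/(pL)^p$.*

*(c) The hypothesis of (b) holds if $E$ is defined by bounds on individual coordinates and by inequalities $x_a\le x_b$ with $a<b$.*

Parts (a) and (b) correspond to [1, Propositions 9 and 10]. The constant $\varepsilon=p^{-p}$ given there is too large in general. On the triangle $0\le x_1\le x_2\le1$, starting from $(0,1/4)$, the density of $K^2$ near $y=(1/2,3/4)$ is $1/(4y_2)$. This is less than the density $1/2$ of $2^{-2}\lambda$. The value of $\varepsilon$ has no effect on the convergence.

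**Example 1 (Cont.).** Here $p=2j-1$, $E\subset[0,1]^p$ and $R\le1$. The set $E$ has interior points, given by nodal values that satisfy all the inequalities strictly. Number the free nodes in $(-1,0)$ from left to right, and then those in $(0,1]$ from right to left. Part (c) applies, so the conclusion of Theorem 5 holds for $\beta_n=C^{-1}\log(n+e)$ whenever $C\ge2j-1$. This includes the range $C>2(2j-1)$ of [1].

It remains to relate the limit $v_*$ to the original class. Write $E_j$ and $v_{*,j}$ to show the dependence on the grid.

**Proposition 7.** *Assume H1 and H2, take $V(x)=d^-_{u_x}$, and suppose that each $E_j$ is bounded and convex with positive volume. Then*
$$
d^-_{\mathcal U}\le\liminf_j v_{*,j}\le\limsup_j v_{*,j}\le\inf\{d_u^-:\ u\in\mathcal U,\ M(u)\text{ is a singleton}\}.
$$

Thus $v_{*,j}\to d^-_{\mathcal U}$ whenever the two outer terms agree, which is the situation discussed informally in [1, Section 3].

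## 5. Auxiliary results and proofs

### 5.1. Convergence of the simulated annealing algorithm

The transition kernel $P_k$ from $X_k$ to $X_{k+1}$ acts on bounded measurable functions by
$$
P_kf(x)-f(x)=\int\big(f(y)-f(x)\big)\,e^{-\beta_k(V(y)-V(x))^+}K(x,dy).\tag{5.1}
$$
Fix a level $c$, and put
$$
B=\{V>c\},\qquad w_k=e^{\beta_k(c-V)},\qquad \nu_k=w_k\lambda .
$$
Thus $\nu_k$ is the Gibbs measure, scaled to have density 1 at the level $c$. With this scaling, cooling lowers the density on $B$ and raises it off $B$.

**Lemma 8.** *Assume C1 and let $\beta_k$ be nondecreasing. Then, for $m\le n$,*
$$
\nu_m(P_m\cdots P_{n-1}1_B)\le\nu_m(B).
$$

**Proof.** The function
$$
w_k(x)\,e^{-\beta_k(V(y)-V(x))^+}=\min\{w_k(x),w_k(y)\}
$$
is symmetric in $x$ and $y$. By C1, integrating (5.1) against $\nu_k$ therefore gives $\nu_k(P_kf)=\nu_k(f)$.

Let $h_n=1_B$ and $h_k=P_kh_{k+1}$ for $k<n$, so that $0\le h_k\le1$. The functions $h_{k+1}-1_B$ and $w_{k+1}-w_k$ are both nonpositive on $B$ and both nonnegative off $B$. Their product is nonnegative, and hence
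$$
\nu_k(h_k-1_B)=\nu_k(h_{k+1}-1_B)\le\nu_{k+1}(h_{k+1}-1_B).
$$
It follows that $\nu_m(h_m-1_B)\le\nu_n(h_n-1_B)=0$. $\square$

**Proof (Theorem 5).** Let $c>v_*$, so that $\nu_m(E)\ge\lambda(V\le c)>0$. For $m\le n$, put $h=P_m\cdots P_{n-1}1_B$. Lemma 8 gives $\inf h\le\nu_m(B)/\nu_m(E)$, so
$$
\Pr(X_n\in B)=\mathbb E\,h(X_m)\le\frac{\nu_m(B)}{\lambda(V\le c)}+\operatorname{osc}h .\tag{5.2}
$$

A proposal at time $k$ is accepted with probability at least $e^{-R\beta_k}$. By C2 and the monotonicity of the schedule,
$$
P_{k-p}\cdots P_{k-1}(x,\cdot)\ge\delta_k\rho,\qquad \delta_k=\varepsilon e^{-pR\beta_k}.
$$
This block of $p$ steps is thus the sum of $\delta_k\rho$, which does not depend on $x$, and a nonnegative kernel of mass $1-\delta_k$. So it multiplies oscillations by at most $1-\delta_k$. A single step never increases them, and therefore
$$
\operatorname{osc}h\le\prod_{1\le i\le(n-m)/p}(1-\delta_{m+ip}).
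$$
Since $\delta_k$ is nonincreasing, (4.1) gives $\sum_i\delta_{m+ip}=\infty$. The product tends to 0 as $n\to\infty$, and (5.2) yields
$$
\limsup_n\Pr(X_n\in B)\le\frac1{\lambda(V\le c)}\int_B e^{-\beta_m(V-c)}\,d\lambda .
$$
The right side tends to 0 as $m\to\infty$, by dominated convergence. $\square$

### 5.2. The proposal kernel

**Proof (Proposition 6).** (a) Let $X$ have law $\lambda$, and draw $X'$ from $K_l(X,\cdot)$. Given the coordinates other than the $l$th, $X$ and $X'$ are independent and identically distributed. Their joint law is therefore symmetric. Average over $l$.

(b) Every section of $E$ has length at most $L$. Hence, for every $x\in E$,
$$
K_l(x,dy)\ge L^{-1}1_E(y)\,dy_l\prod_{k\ne l}\delta_{x_k}(dy_k),
$$
the right side being zero when the section is null. For a permutation $\sigma$, let $D_{x,\sigma}$ be the set of $y$ such that replacing the coordinates of $x$ by those of $y$, in the order $\sigma$, stays in $E$. Composing the inequalities gives
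$$
K_{\sigma(1)}\cdots K_{\sigma(p)}(x,dy)\ge L^{-p}1_{D_{x,\sigma}}(y)\,dy .
$$
Each order has weight $p^{-p}$ in $K^p$, and the sets $D_{x,\sigma}$ cover $E$. Thus $K^p(x,dy)\ge(pL)^{-p}1_E(y)\,dy$.

(c) First replace the coordinates with $y_l>x_l$, in decreasing order of $l$. Then replace the others, in increasing order of $l$. The individual bounds hold throughout. A constraint $x_a\le x_b$ could fail only when exactly one of its two coordinates has been replaced.

If only $a$ has been replaced, failure means $x_a\le x_b<y_a\le y_b$. Then both coordinates rise, so $b$ was replaced first, a contradiction. If only $b$ has been replaced, failure means $y_a\le y_b<x_a\le x_b$. Then both fall, so $a$ was replaced first, again a contradiction. $\square$

### 5.3. Proofs of the approximation results

**Proof (Proposition 2).** The functions $v_k^\mu$ converge uniformly to $u^\mu$. If $t$ is a limit point of $(t_k)$, passing to the limit in $v_k^\mu(t_k)\ge v_k^\mu(d_u)$ gives $u^\mu(t)\ge u^\mu(d_u)$. So $t=d_u$, and compactness gives $t_k\to d_u$. The interpolants converge uniformly because $u$ is uniformly continuous. $\square$

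**Proof (Proposition 3).** Given $Y$, draw $Z$ uniformly in the cell containing $Y$. On $\{Y\in I_k\}$ we have $\Pr(Z\le t\mid Y)=jF_k(t)$, so
$$
\Pr(Z\le t)=\Phi_j(t),\qquad \mathbb E\,[Y1_{\{Z\le t\}}]=\Psi_j(t).
$$
Moreover $F_l(t)=(t-\frac{l-1}j)1_{I_l}(t)+\frac1j1_{\{t>l/j\}}$, and $F_l'=1_{I_l}$ off the nodes. Term by term, (3.1) and (3.2) therefore read
$$
\widehat{Du}(d)=\mathbb E\,u'(d-Z),\qquad
\hat u(d)=\mathbb E\big[u(d-Z)+(Z-Y)\,u'(d-Z)\big].
$$

Since $u$ is $\Gamma$-Lipschitz and $\mu$ has no atoms, dominated convergence gives $Du^\mu(d)=\mathbb E\,u'(d-Y)$. The density of $Z$ is the average of $\phi$ on each cell, so it differs from $\phi$ by at most $\omega(\phi,1/j)$ on $(0,1]$. This proves the first bound.

The expression averaged in $\hat u(d)$ differs from $u(d-Y)$ by at most $2\Gamma|Y-Z|$, and $\mathbb E|Y-Z|\le1/(2j)$. This proves the second. $\square$

**Proof (Proposition 7).** The first inequality holds because $\mathcal U_j\subset\mathcal U$. For the last, let $M(u)=\{d_u\}$. The set $\{x\in E_j:\|u_x-u_j\|_\infty\le1/j\}$ contains a small homothetic copy of $E_j$, by H2 and convexity. It has positive volume, so it contains a point $x^{(j)}$ with $V(x^{(j)})\ge v_{*,j}$. The functions $u_{x^{(j)}}$ converge uniformly to $u$, and Proposition 2 gives $V(x^{(j)})\to d_u$. Hence $\limsup_jv_{*,j}\le d_u$. $\square$

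## 6. Discussion

The proof of Theorem 5 separates two effects. Lemma 8 keeps a well-started chain at low values of $V$ however fast it is cooled. Slow cooling is needed only to make the starting point irrelevant. Indeed, (5.2) shows that C2 and (4.1) can be replaced by any condition ensuring $\operatorname{osc}(P_m\cdots P_{n-1}1_B)\to0$ for each $m$.

This gives a better constant at little cost. For any three points $x,y,z$,
$$
(V(y)-V(x))^++(V(z)-V(y))^+\le R .
$$
The probability of accepting all $p$ proposals of a block is therefore at least $e^{-\lceil p/2\rceil R\beta_k}$. Hence $p$ may be replaced by $\lceil p/2\rceil$ in (4.1), and $C\ge j$ suffices in Example 1.

The limitations are those of the original method. The chain finds an essential infimum, and we identify its limit with $d^-_{\mathcal U}$ only under the conditions given with Proposition 7. Part (c) of Proposition 6 covers monotonicity and value constraints, while other shapes, such as concavity, require a separate check of C2. Finally, the schedule $\beta_n=n$, which was tried numerically in [1], violates (4.1) when $R>0$ and is not covered.

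## References

[1] C. Abraham, A computation method in robust Bayesian decision theory, International Journal of Approximate Reasoning, doi:10.1016/j.ijar.2008.03.021.

[2] J.O. Berger, Statistical Decision Theory and Bayesian Analysis, second ed., Springer, 1985.

[3] D. Ríos Insua, F. Ruggeri (Eds.), Robust Bayesian Analysis, Springer, 2000.

[4] S. Geman, D. Geman, Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, IEEE Transactions on Pattern Analysis and Machine Intelligence 6 (1984) 721–741.

[5] D. Mitra, F. Romeo, A. Sangiovanni-Vincentelli, Convergence and finite-time behavior of simulated annealing, Advances in Applied Probability 18 (1986) 747–771.

[6] B. Hajek, Cooling schedules for optimal annealing, Mathematics of Operations Research 13 (1988) 311–329.

[7] H. Haario, E. Saksman, Simulated annealing process in general state space, Advances in Applied Probability 23 (1991) 866–893.

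[8] N. Bartoli, P. Del Moral, Simulation et algorithmes stochastiques, Cépaduès, 2001.

[9] R.L. Dobrushin, Central limit theorem for nonstationary Markov chains I, Theory of Probability and Its Applications 1 (1956) 65–80.

[10] S. Rubenthaler, T. Rydén, M. Wiktorsson, Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation in state-space models, arXiv:math/0609353.

[11] J. Neyman, E.S. Pearson, On the problem of the most efficient tests of statistical hypotheses, Philosophical Transactions of the Royal Society A 231 (1933) 289–337.
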